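# Adversarial Online Multi-Task Reinforcement Learning with Short Episodes, No Resets and No Separation

Claude

*Autonomous unpublished manuscript*

## Abstract

In each of $K$ episodes an adversary picks one of $M$ unknown MDPs with $S$ states, $A$ actions and diameter at most $D$. The learner is not told which, and sees a single trajectory of length $H$. Earlier guarantees either assume that the tasks are separated or are exponential in $M$. We show that neither is necessary. There is a learner whose expected regret against the optimal policy of each task is
$$K\Big(\tilde O\big(\sqrt{DMH}\big)+\mathrm{poly}(M,D,\log SAH)\Big)+\mathrm{poly}(M,S,A,D,H)\log(2K).$$
The leading term matches the lower bound for a learner that is given all $M$ models. It dominates after polynomially many episodes, even when $H$ is only polylogarithmic in $S$ and $A$. The main step is an analysis of posterior sampling that needs no resets, mixing or reachability, and that also covers low-rank MDPs with arbitrarily many states. The results are statistical: the learners are not computationally efficient.

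## 1 Introduction

A system that serves a stream of patients or students meets each of them briefly. It is not told which type it is facing, and it cannot restart the interaction. Nguyen and Mehta (2023) formalized this as adversarial online multi-task reinforcement learning (RL). Each episode is played in one of $M$ unknown communicating MDPs, and regret is measured against an agent that knows the current one.

Their algorithm assumes that any two tasks differ by $\lambda$ at some state-action pair. It recognizes the task by visiting every pair many times within one episode. This takes $\tilde O(\tilde DS^2A/\lambda^2)$ steps, where $\tilde D$ is a worst-case hitting time. Brunskill and Li (2013) likewise need $H\gtrsim DSA/\lambda^2$. Yet transfer matters most when one episode is too short to explore the MDP. Known results for short episodes assume stronger separation (Kausik et al., 2023; F. Chen et al., 2024), or need a number of episodes exponential in $M$ (Kwon et al., 2024). For general latent MDPs, that exponential dependence is unavoidable (Kwon et al., 2021).

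A small diameter does not obviously help. It promises a short route to each informative state, but the route depends on the task. The learner must know the task to find the route, and must follow the route to learn the task. We ask two questions:

- *Can a learner transfer knowledge between episodes that visit a vanishing fraction of the states, without separation, at a cost polynomial in $M$?*
- *If so, can it do as well as a learner that is given the $M$ models in advance?*

The answer to both is yes.

For the first question, Theorem 7 shows that the learner can be $\varepsilon$-optimal on average over the next $\ell$ steps, from the states it actually visits. This costs $\mathrm{poly}(M,\ell,1/\varepsilon,\log SA)$ per episode, plus a polynomial burn-in. In the tabular case the tasks are completely arbitrary. For low-rank classes, the rank replaces $S$.

For the second question, Theorem 13 gives the bound in the abstract. Hence the minimax regret is
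$$\tilde\Theta\big(K\sqrt{DMH}\big)\quad\text{once } H\ge \mathrm{poly}(M,D,\log SA)\text{ and }K\ge\mathrm{poly}(M,S,A,D,H),$$
in the range of parameters of the lower bound (Corollary 14). If the tasks are also $\lambda$-separable, the regret per episode falls to $\mathrm{poly}(M,D,\log SAH)/\lambda^2$ (Theorem 15).

### Overview of Techniques

- **A substitute for resets (Section 4.1).** A useful action can be invisible on average, because it helps one task and hurts another. Two independent tries would expose it through their correlation. Without resets the tries are dependent, since the first changes where the learner goes. We show that this dependence is small for most pairs of times. A state carries at most $\log S$ nats about the past, so it cannot remember most earlier tries.

- **From exploration to the optimal rate (Sections 4.2 and 4.3).** With artificial rewards, Theorem 7 teaches the learner to reach any chosen state-action pair. Two random transitions per episode then confine the posterior of the task to an $M$-dimensional subspace. In that subspace, only $\tilde O(M)$ optimistic posterior samples can be refuted per episode.

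Section 2 sets up the problem, Section 3 gives the lower bound, and Section 4 gives the algorithms and upper bounds. Related work is discussed in Appendix A. The other appendices contain the full proofs.

## 2 Problem Setup

All tasks share $S$ states, $A$ actions and a known reward $r(s,a)\in[0,1]$. We write $e=(s,a)$ for a state-action pair and identify a task with its transition kernel $P(\cdot\mid e)$.

The adversary first fixes a *library* $\theta=(\theta_1,\dots,\theta_M)$ of kernels. Repetitions are allowed, so $M$ is only an upper bound. Before episode $k$, having seen all earlier states and actions, it picks an index $m^k$ and an initial state $s^k_1$. The learner then acts for $H$ steps in $P^k=\theta_{m^k}$. It observes neither $\theta$ nor $m^k$.

Let $V^P_t(s)$ be the optimal $t$-step value in $P$. The regret is
$$\mathrm{Regret}(K)=\sum_{k=1}^K\Big(V^{P^k}_H(s^k_1)-\sum_{t=1}^H r(s^k_t,a^k_t)\Big).$$

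We write $\|\cdot\|$ for the $\ell_1$ norm, $Ph(e)=\sum_{s'}P(s'\mid e)h(s')$, and $\iota=\ln(3MSADH)$. The symbols $\lesssim$ and $O$ hide absolute constants, and each $\mathrm{poly}$ is an absolute polynomial.

**Definition 1 (Block regret).** Cut each episode into $\lfloor H/\ell\rfloor$ blocks of $\ell$ steps. A block of episode $k$ that starts at $s$ has regret $V^{P^k}_\ell(s)$ minus the reward collected in it. $\mathrm{Regret}_\ell$ is the sum over all blocks.

### 2.1 Assumptions on the MDPs

A kernel has diameter at most $D$ if any state can be reached from any other in at most $D$ expected steps under some policy. We take $D\geq 1$ to be a known integer. Such a kernel has a gain $\rho_P\in[0,1]$ and a bias $h_P$ with values in $[0,D]$ such that
$$\rho_P+h_P(s)=\max_a\{r(s,a)+Ph_P(s,a)\}\tag{1}$$
(Bartlett and Tewari, 2009; Jaksch et al., 2010). Iterating (1) gives
$$|V^P_t(s)-t\rho_P|\le D\quad\text{for all } t,s.\tag{2}$$

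Theorem 7 does not use the diameter. It uses the following form of coverability (Xie et al., 2023; Amortila et al., 2024).

**Definition 2 (Coverage number).** $\mathrm{cov}(P)=\sum_{s'}\max_eP(s'\mid e)$.

Clearly $\mathrm{cov}(P)\le S$. Moreover, $\mathrm{cov}(P)$ is at most the rank of $P$. Indeed, a finite set of vectors of rank $d$ contains a *barycentric spanner*: $d$ members of which every member is a combination with coefficients in $[-1,1]$ (Awerbuch and Kleinberg, 2008). Apply this to the rows of $P$.

### 2.2 From adversaries to priors

**Lemma 3.** *Fix a finite set $\Theta$ of libraries, and a loss $Z$ that depends on the library, the task sequence and the trajectories. Suppose that for each prior over deterministic adversaries with library in $\Theta$, some learner has $\mathbb EZ\le B$. Then one learner has $\mathbb EZ\le B$ against every adversary with library in $\Theta$. It chooses each action from the observed history and fresh randomness.*

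*Proof.* Both players have finitely many deterministic strategies. Apply the minimax theorem, and then Kuhn's theorem on behavioral strategies. ∎

Our algorithms may therefore use a prior. We use two facts about mutual information. First, by the chain rule, the information gained about $\theta$ over disjoint periods totals at most $\ln|\Theta|$ in expectation. Second, if $Q_X$ is the law of an observation $\tau$ given $X$, and $X'$ is an independent copy of $X$, then Pinsker's inequality gives
$$\mathbb E\|Q_X-Q_{X'}\|\le\sqrt{8I(X;\tau)}.\tag{3}$$

## 3 Minimax Lower Bound

Nguyen and Mehta (2023) prove the following bound for $M=SA/4$; see also X. Chen et al. (2022). Appendix B pads their instance with additional states and actions.

**Lemma 4.** *Let $M\ge25$, $S\ge10$, $A\ge M$, $D\ge40+2\log_2S$ and $H\ge2DM$. There are a library of MDPs with diameter at most $D$ and an adversary against which every learner, even one that knows the library, has $\mathbb E[\mathrm{Regret}(K)]=\Omega(K\sqrt{DMH})$.*

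## 4 Upper Bounds

### 4.1 The Exploration Algorithm

Let the tasks belong to a finite class $\mathcal P$ of kernels with coverage number at most $d$. Let $\pi_P$ be an optimal $\ell$-step Markov policy for $P$. Given parameters $C\ge1$ and $\beta\in(0,1/M]$, put
$$G=\lceil(1+\ln d)/\beta^4\rceil,\qquad n=G^2,\qquad \kappa=\beta^2/(MC^2).$$

> **Algorithm 1: Windowed posterior sampling**
>
> 1. Cut each episode into windows of $n$ blocks, and act arbitrarily in the remainder.
> 2. At the start of a window, compute the posterior of the current task.
> 3. In each block of the window, draw a fresh kernel $P'$ from that posterior and follow $\pi_{P'}$.

Condition on the history at the start of a window. A block is the list of its $\ell$ pairs and its final state. Let $b_1,\dots,b_n$ be the blocks of the window, and let $s_i$ be the first state of $b_i$.

If the task is $P$, the blocks form a Markov chain. Write $P(b\mid s)$ for the law of a block started at $s$, and $P[f\mid s]$ for the corresponding mean of $f$. Let $Q_P$ be the law of $\tau=(b_1,\dots,b_n)$. For any law $Q$, let $Q[Z]$ denote the mean of $Z$.

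Let $w_x=w_x^\theta$ be the posterior probability of index $x$ given $\theta$, and let $Q_\theta=\sum_xw_xQ_{\theta_x}$. Call $x$ *heavy* for $\theta$ if $w_x\ge\kappa$.

Take independent posterior draws $(\theta,m)$ and $(\theta',m')$, and set $P=\theta_m$ and $R=\theta'_{m'}$. The symbol $\mathbb E$ averages over both draws, and $\mathbb E_P$ over the first only. Define
$$u=\|Q_\theta-Q_{\theta'}\|,\qquad v_\theta=\max_{x\text{ heavy}}\|Q_{\theta_x}-Q_\theta\|.$$
The window is *quiet* if $\mathbb Eu\le\beta^2/C^2$ and $\mathbb Ev_\theta\le\beta^2$.

The two thresholds are very different, since $C$ will be proportional to $dA$. The library is learned once, so a tiny threshold for $u$ is affordable. The index is learned anew in each episode, so the threshold for $v_\theta$ must not depend on $C$.

A *test family* assigns to each pair $(P,R)$ a function $f=f^{P,R}$ of a block, such that for all $P,R,s,b$,
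$$0\le f\le C,\qquad R[f\mid s]\le1,\qquad \mathbb E_Pf(b)\le1.\tag{4}$$
Let $\mathrm{gap}(s)=\min\{1,\,|P[f\mid s]-R[f\mid s]|\}$. The first lemma says that regret is witnessed by a test.

**Lemma 5.** *There is a test family such that, for all $R$ and $s$,*
$$\mathbb E_PV^P_\ell(s)-R[\text{reward}\mid s]\le \ell^2dA/C+2\ell^2\,\mathbb E_P\,\mathrm{gap}(s).$$

The second lemma is the core of the paper. A test can be as large as $C$, so the direct bound on the gap in a quiet window is of order $C\beta^2$, which is useless. The lemma removes the factor $C$.

**Lemma 6.** *In a quiet window, every test family satisfies*
$$\mathbb E\,Q_R\Big[\frac1n\sum_{i=1}^n\mathrm{gap}(s_i)\Big]\lesssim(M^3\beta)^{1/4}.$$

*Proof (Sketch).* Reweighting block $i$ by a test changes the posterior of the index from $w$ to some $p_i$. The laws $Q_\theta$ and $Q_{\theta'}$ remain close when two blocks $i<j$ are reweighted. For most pairs, the first reweighting barely affects the second. This gives $\sum_xp_i(x)p_j(x)/w_x\le 1+o(1)$ on average, which forces the average of the $p_i$ to be close to $w$. ∎

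Few windows are not quiet, and we obtain the following theorem. For later use, we let the adversary end the game early.

**Theorem 7.** *Let $\mathcal P$ be a finite class with coverage number at most $d$, and let $\varepsilon\in(0,1)$. There is a learner such that, against every adversary with library in $\mathcal P^M$ that plays an adaptively chosen number $K'\le K$ of episodes,*
$$\mathbb E[\mathrm{Regret}_\ell]\le\Big(\varepsilon H+\mathrm{poly}\big(M,\ell,\tfrac1\varepsilon,\ln dA\big)\Big)\mathbb E[K']+\mathrm{poly}\big(M,\ell,\tfrac1\varepsilon,d,A\big)\ln|\mathcal P|.$$

**Corollary 8.** *If the kernels in $\mathcal P$ also satisfy (2), there is a learner with*
$$\mathbb E[\mathrm{Regret}(K)]\le K\Big(\varepsilon H+\mathrm{poly}\big(M,D,\tfrac1\varepsilon,\ln dA\big)\Big)+\mathrm{poly}\big(M,D,\tfrac1\varepsilon,d,A\big)\ln|\mathcal P|.$$

Neither bound depends on the number of states.

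### 4.2 The Sampling Phase

We return to tabular tasks of diameter at most $D$. Cut $[0,1]^{S^2A}$ into cubes of side $1/(S(2KH)^2)$. Form $\mathcal P$ by taking one kernel of diameter at most $D$ from each cube that contains one.

Rounding a library to $\mathcal P^M$ changes the law of the whole interaction by at most $1/(4KH)$, and each optimal value by at most $1/(4K^2)$. It therefore changes the expected regret by at most 1. We may thus assume $\theta\in\mathcal P^M$. Put
$$\mathcal E=1+M\ln|\mathcal P|\lesssim MS^2A\ln(2SKH).$$

**Lemma 9 (Samplers).** *Let $\delta\in(0,1)$. For each pair $e$ there is a procedure that may be called once per episode, from any state, and runs for at most*
$$H_0=\mathrm{poly}(M,D,\ln SA)\,\lceil\log_2(1/\delta)\rceil$$
*steps. Against every adversary, the expected number of calls in which it fails to play $e$ is at most $\delta K+B_0$, where $B_0=\mathrm{poly}(M,S,A,D)\,\mathcal E$.*

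The *sampling phase* of an episode draws two independent uniform pairs $e,e'$. It calls a sampler for $e$ and then a sampler for $e'$. The two positions use separate copies of the samplers.

Let $\mathcal F_k$ be the history at the start of episode $k$, including $s^k_1$. Let $I_k$ be the mutual information between $\theta$ and the record of episode $k$, given $\mathcal F_k$. Records include the learner's own draws. Let $\eta_k$ be the probability that a sampler fails in episode $k$. Then
$$\sum_kI_k\le\mathcal E,\qquad\sum_k\eta_k\le2SA(\delta K+B_0).\tag{5}$$

View kernels as vectors in $\mathbb R^{S^2A}$, with Euclidean distance $\mathrm{dist}$.

**Lemma 10.** *There is a subspace $U_k$ of dimension at most $M$, determined by $\mathcal F_k$, such that*
$$\mathbb E\,\mathrm{dist}(P^k,U_k)^2\le(SA)^2\big(\sqrt{8I_k}+4\eta_k\big).$$

### 4.3 The Learning Phase

Set
$$\delta=(2SAH)^{-8},\quad L=2\ln(2M/\delta),\quad T=\lceil DL+H/(M\iota)\rceil,\quad\Delta=\sqrt{DTL}.$$

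> **Algorithm 2: Sample, then learn**
>
> In each episode, run the sampling phase. Then repeat the following *trial* until the episode ends.
>
> 1. Draw $H^2$ kernels from the current posterior of $P^k$. Let $\tilde P$ be one with the largest gain.
> 2. Follow a policy that attains the maximum in (1) for $\tilde P$. Track the *deficit* $\sum_t(\rho_{\tilde P}-r(e_t))$ of the trial.
> 3. If the deficit reaches $30\Delta$, end the trial and call it *refuted*. Otherwise end it after $T$ steps.

Let $\mathsf H^2(p,p')=\frac12\sum(\sqrt p-\sqrt{p'})^2$ be the squared Hellinger distance. Posterior samples fit the data of the current episode:

**Lemma 11.** *Let $\tilde P$ be a posterior sample drawn at a fixed step $t$ of episode $k$. With probability at least $1-3\delta-12I_k$,*
$$\sum_{t'<t}\mathsf H^2\big(P^k(\cdot\mid e_{t'}),\tilde P(\cdot\mid e_{t'})\big)\le L.\tag{6}$$

Samples that fit the data and lie near an $M$-dimensional subspace are rarely refuted:

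**Lemma 12.** *With probability at least*
$$1-\frac1H-O\Big(H^7S^2\big(\delta+I_k+\mathbb E\,\mathrm{dist}(P^k,U_k)^2\big)\Big),$$
*every trial of episode $k$ has $\rho_{\tilde P}\ge\rho_{P^k}$, and only $O(M\iota)$ trials are refuted.*

**Theorem 13 (Main result).** *For all $M,S,A,D,H,K$ there is a learner such that, for every library of MDPs with diameter at most $D$ and every adaptive adversary,*
$$\mathbb E[\mathrm{Regret}(K)]\le K\Big(O\big(\iota\sqrt{DMH}\big)+\mathrm{poly}(M,D,\iota)\Big)+\mathrm{poly}(M,S,A,D,H)\ln(2K).$$

Together with Lemma 4, this determines the minimax regret up to one logarithm.

**Corollary 14.** *Assume the conditions of Lemma 4, $H\ge\mathrm{poly}(M,D,\ln SA)$ and $K\ge\mathrm{poly}(M,S,A,D,H)$. Whether or not the library is known, the minimax regret lies between $\Omega(K\sqrt{DMH})$ and $O(\iota K\sqrt{DMH})$.*

### 4.4 Separated Tasks

Call a library $\lambda$-separable if any two distinct kernels in it satisfy $\max_e\|\theta_x(\cdot\mid e)-\theta_y(\cdot\mid e)\|\ge\lambda$.

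**Theorem 15.** *Given $\lambda\in(0,1]$, there is a learner such that, for every $\lambda$-separable library of MDPs with diameter at most $D$ and every adaptive adversary,*
$$\mathbb E[\mathrm{Regret}(K)]\le K\,\mathrm{poly}(M,D,\iota)/\lambda^2+\mathrm{poly}(M,S,A,D,H)\ln(2K).$$

Compared with the clustering cost of Nguyen and Mehta (2023), this removes the hitting time and the factor $S^2A$. The price is a larger polynomial in $M$ and $D$.

## 5 Conclusion

For communicating tasks, learning the library costs only a polynomial burn-in. Afterwards the regret per episode is within a logarithmic factor of the minimax regret with known models. This holds for adversarial task sequences, without separation or resets, and for episodes far too short to cover the state space.

Three limitations remain. The learners come from a minimax argument, and we do not know how to run them in polynomial time. The polynomials have high degree (37 in $M$ for the per-episode term of Theorem 7), so the sharp rate is open for horizons just above $DM$. Finally, upper bounds on $M$ and $D$ must be known.

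## A Related Work

**Unknown libraries.** Brunskill and Li (2013) and Nguyen and Mehta (2023) cluster long episodes. Both can shorten the identification step once every task has been seen, but their early episodes must cover all pairs. Kausik et al. (2023) cluster short offline trajectories, assuming mixing and separation at frequently visited pairs. F. Chen et al. (2024) allow logarithmic horizons when the tasks are separated under the policies that are played.

Kwon et al. (2024) need no separation. They compete with the best history-dependent policy for i.i.d. tasks, using $\mathrm{poly}(S,A)^M$ episodes. The exponential lower bound of Kwon et al. (2021) does not conflict with our results, because its episodes have only about $M$ steps. When the kernel may change arbitrarily, the regret can be exponential in $H$ (see Schlisselberg et al., 2026).

**Known libraries.** X. Chen et al. (2022) and Mutti and Tamar (2024) study the regret on one task when the library is given. Theorem 13 attains the corresponding worst-case rate without that knowledge.

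**Techniques.** We borrow the following tools:

- posterior sampling and its information accounting (Osband et al., 2013; Russo and Van Roy, 2016);
- minimax duality (Bubeck et al., 2015), with F. Chen and Rakhlin (2025) giving a general theory for adversaries confined to an unknown set;
- coverability (Xie et al., 2023; Amortila et al., 2024);
- recovery of a span from second moments, followed by experimental design (Kong et al., 2020; Kwon et al., 2022; Kausik et al., 2023);
- optimism through repeated sampling (Agrawal and Jia, 2017), Hellinger posterior bounds (Zhang, 2006), eluder counting (Russo and Van Roy, 2013), and the bound on the total variance of a bias function (Fruit et al., 2020).

The main new ingredient is Lemma 6, together with its use to build samplers.

## B Proof of the Lower Bound

Lemma 5 of Nguyen and Mehta (2023) states the following. Let $S_0,A_0\ge10$, $D_0\ge20\log_{A_0}S_0$ and $H\ge D_0S_0A_0$. Then there are $S_0A_0/4$ MDPs with $S_0$ states, $A_0$ actions and diameter at most $D_0$, on which uniformly random tasks force expected regret $\Omega(K\sqrt{D_0S_0A_0H})$. Take $S_0=10$, $A_0=2\lfloor M/5\rfloor$ and $D_0=D/2$.

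Arrange the remaining states in a binary tree of depth at most $\log_2S$, rooted at an old state $s_0$. Two new actions descend the tree, and every other move from a new state returns to $s_0$. These moves are deterministic and earn nothing. All remaining new actions copy an old one. The diameter is at most $D_0+\log_2S+1\le D$.

Padding does not decrease the optimal values. A learner for the padded instance yields one for the original that earns at least as much, by skipping the excursions into the tree. This proves Lemma 4. ∎

## C Proofs for the Exploration Algorithm

### C.1 Proof of Lemma 5

Fix $R$ and the first state $s$ of a block. Let $\mu^P_t(e)$ be the probability that the $t$-th pair is $e$ when $\pi_P$ is run in $R$ from $s$. Define
$$\bar\mu_t=\mathbb E_P\mu^P_t,\qquad\hat\mu_t=\max_P\mu^P_t,\qquad\omega_t=\frac{\mu^P_t}{\bar\mu_t+\hat\mu_t/C},$$
with $0/0=0$. For $t\ge2$ we have $\hat\mu_t(s',a)\le\max_eR(s'\mid e)$. Hence $\sum_e\hat\mu_t(e)\le dA$, which also holds for $t=1$.

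Let $W_t=V^P_{\ell-t}$. For a block with pairs $e_t$ and next states $s'_t$, put
$$X=\frac1{\ell^2}\sum_{t=1}^\ell\omega_t(e_t)\big(PW_t(e_t)-W_t(s'_t)\big).$$
Then $|X|\le\frac1\ell\sum_t\omega_t(e_t)$. This upper bound satisfies (4), because $\omega_t\le C$, $\bar\mu_t\omega_t\le\mu^P_t$ and $\mathbb E_P\omega_t\le1$. Moreover,
$$P[X\mid s]=0,\qquad \ell^2R[X\mid s]=\sum_{t,e}\bar\mu_t(e)\omega_t(e)\,(P-R)W_t(e).$$

By telescoping, $V^P_\ell(s)$ minus the value of $\pi_P$ in $R$ equals $\sum_{t,e}\mu^P_t(e)(P-R)W_t(e)$. This exceeds $\ell^2R[X\mid s]$ by at most $\ell\sum_{t,e}(\mu^P_t-\bar\mu_t\omega_t)(e)$. The mean of that quantity over $P$ is
$$\ell\sum_{t,e}\bar\mu_t(e)\frac{\hat\mu_t(e)/C}{\bar\mu_t(e)+\hat\mu_t(e)/C}\le\frac{\ell^2dA}C.$$

The value of $\pi_P$ in $R$, averaged over $P$, is $R[\text{reward}\mid s]$. It remains to bound $R[X\mid s]$. For each $s$, let $f$ be whichever of the positive and negative parts of $X$ has the larger $|P[f\mid s]-R[f\mid s]|$. Since $P[X\mid s]=0$ and $|R[X\mid s]|\le1$, we get $|R[X\mid s]|\le2\,\mathrm{gap}(s)$. ∎

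### C.2 Proof of Lemma 6

Write $Q_x=Q_{\theta_x}$, and let
$$z=u+v_\theta+v_{\theta'}+\|Q_P-Q_\theta\|+\|Q_R-Q_{\theta'}\|.$$
The laws $Q_P$, $Q_\theta$, $Q_{\theta'}$, and the laws of all heavy components of $\theta$ and $\theta'$, are within $z$ of $Q_R$. The index $m$ is heavy with probability at least $1-M\kappa$. Hence
$$\mathbb Ez\le\mathbb Eu+4\mathbb Ev_\theta+4M\kappa\le9\beta^2.\tag{7}$$

**Step 0: normalizing the test.** On blocks that start at $s$, define
$$\tilde f=f+1-R[f\mid s],\qquad\gamma(s)=\max\Big\{1,\max_{x\text{ heavy for }\theta'}\theta'_x[\tilde f\mid s]\Big\},\qquad F^0=\tilde f/\gamma(s).$$
Since $R[\tilde f\mid s]=1$ and $\mathbb E_P\tilde f(b)\le2$,
$$\mathbb E_P[\gamma(s)-1]\le2\sum_{x\text{ heavy for }\theta'}\|\theta'_x(b=\cdot\mid s)-R(b=\cdot\mid s)\|.$$
For two joint laws of $(s,b)$, the mean distance between the conditional laws is at most twice the distance between the joint laws. So for every $i$,
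$$\mathbb E\,Q_R[\gamma(s_i)-1]\lesssim M\beta^2.\tag{8}$$

Let $F^+$ equal $F^0$ on blocks whose first state has $P[F^0\mid s]\ge1$, and 1 on the others. Define $F^-$ in the same way with $P[F^0\mid s]<1$. Fix $F=F^+$ or $F=F^-$, and write $F_i=F(b_i)$. Then
$$0\le F\le f+1\le2C,\qquad R[F\mid s]\ge2-\gamma(s),\qquad\theta'_x[F\mid s]\le1\ \text{ for $x$ heavy for }\theta'.\tag{9}$$

For any function $Z(\tau)\in[0,1]$, which may depend on both draws,
$$\big|Q_\theta[F_iZ]-Q_R[F_iZ]\big|\le Y_i:=2Cu+\sum_\tau(f(b_i)+1)\,|Q_{\theta'}(\tau)-Q_R(\tau)|.\tag{10}$$
The factor $|Q_{\theta'}-Q_R|$ does not depend on the first draw. So (4) and (7) give $\mathbb EY_i\lesssim\beta^2$.

From now on, $x$ ranges over the indices that are heavy for $\theta$. Define
$$g_x(s)=\theta_x[F\mid s],\qquad p_x=\min\{w_xg_x,2\},\qquad q_x=\frac{p_x}{w_x+\beta},\qquad\bar p_x=\frac1n\sum_ip_x(s_i).$$
Note that $q_x\le\min\{g_x,2/\beta\}$.

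**Step 1: the first moment.** Let $Z$ be the indicator of $\sum_xp_x(s_i)<1$. When $Z=1$ we have $p_x(s_i)=w_xg_x(s_i)\le1$ for all $x$. Therefore, using (10) and then (9),
$$\begin{aligned}Q_R\Big[Z\sum_xp_x(s_i)\Big]&\ge\sum_xw_xQ_x[ZF_i]-Mz\\&\ge Q_\theta[ZF_i]-2CM\kappa-Mz\\&\ge Q_R[Z]-Q_R[\gamma(s_i)-1]-Y_i-2CM\kappa-Mz.\end{aligned}$$
When $Z=0$, the sum $\sum_xp_x(s_i)$ is at least 1. Adding the two cases and averaging over $i$ gives
$$\mathbb E\,Q_R\Big[\sum_x\bar p_x\Big]\ge1-O(M\beta^2).\tag{11}$$

**Step 2: two reweightings.** For $i<j$, (9) and the Markov property give $Q_{\theta'}[F_iF_j]\le1+4C^2M\kappa$. Hence
$$\mathbb E\,Q_\theta[F_iF_j]\le1+4C^2(M\kappa+\mathbb Eu)\le1+8\beta^2.\tag{12}$$

**Step 3: the first reweighting is forgotten.** Split the window into $G$ consecutive groups of $G$ blocks. Let $i^+$ be the first index after the group of $i$, so that this group ends in the state $s_{i^+}$.

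Fix $x$ and $i^+\le j\le n$. For $t\le j$, let $\psi_t(s)$ be the mean of $q_x(s_j)$ in task $\theta_x$ when block $t$ starts at $s$. Put
$$Z_{xij}=\tfrac\beta2\,|\psi_{i^+}(s_{i^+})-\psi_i(s_i)|\in[0,1].$$
By the Markov property, and since $w_xQ_x\le Q_\theta$,
$$\begin{aligned}w_xQ_x[F_iF_j]&\ge w_xQ_x[F_i\,\psi_{i^+}(s_{i^+})]\\&\ge Q_x[w_xg_x(s_i)\psi_i(s_i)]-\tfrac2\beta Q_\theta[F_iZ_{xij}]\\&\ge Q_x[p_x(s_i)q_x(s_j)]-\tfrac2\beta Q_\theta[F_iZ_{xij}].\end{aligned}$$
Sum over $x$ and use $p_xq_x\le4/\beta$:
$$Q_R\Big[\sum_xp_x(s_i)q_x(s_j)\Big]\le Q_\theta[F_iF_j]+\frac{4Mz}\beta+\frac2\beta\sum_xQ_\theta[F_iZ_{xij}].\tag{13}$$

We now bound the last term. Under $Q_R$, let $\chi_i$ be the $\ell_1$ distance between the law of $s_{i^+}$ given $b_i$ and its law given $s_i$. Since $Z_{xij}$ depends on the trajectory only through $(s_i,s_{i^+})$,
$$Q_R[Z_{xij}\mid b_i]\le Q_R[Z_{xij}\mid s_i]+\chi_i.$$
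Combining this with (10) and $R[f+1\mid s]\le2$ yields
$$Q_\theta[F_iZ_{xij}]\le Y_i+2z+Q_R[(f(b_i)+1)\chi_i]+2Q_x[Z_{xij}].\tag{14}$$
The last two terms are small on average over $i$, for different reasons.

*The term with $\chi_i$.* The variable $\chi_i$ does not depend on the first draw. By (4), this term has mean at most $2Q_R[\chi_i]$ over $P$.

Fix a group and exclude its last block. By the chain rule and the Markov property, the sum of $I(b_i;s_{i^+}\mid s_i)$ over its other blocks is at most the information that the history before the last block carries about $s_{i^+}$. Given that history, the law of $s_{i^+}$ is a mixture of rows of $R$. It is therefore at most $d\nu$ pointwise, for one fixed distribution $\nu$, so the information is at most $\ln d$.

By Pinsker's inequality, the average of $Q_R[\chi_i]$ over the group is at most $\sqrt{2\ln d/G}+2/G\lesssim\beta^2$.

*The term with $Z_{xij}$.* Under $Q_x$, the sequence $\frac\beta2\psi_t(s_t)$ is a martingale in $[0,1]$. Each increment lies in at most $G$ of the intervals $[i,i^+]$. So $\sum_{i:\,i^+\le j}Q_x[Z_{xij}^2]\le G$, and
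$$\frac1n\sum_{i:\,i^+\le j}Q_x[Z_{xij}]\le\sqrt{G/n}\le\beta^2.$$

Now sum (13) over all pairs with $i^+\le j$, multiply by $2/n^2$, and use (12) and (14). The expression $p_x(s_i)q_x(s_j)$ is symmetric in $i$ and $j$. Pairs within one group form a $1/G$ fraction of all pairs, and contribute at most $4M/(\beta G)$. We obtain
$$\mathbb E\,Q_R\Big[\sum_x\frac{\bar p_x^2}{w_x+\beta}\Big]\le1+O(M\beta).\tag{15}$$

**Step 4: conclusion.** By (11), (15) and $\sum_x(w_x+\beta)\le1+M\beta$,
$$\mathbb E\,Q_R\Big[\sum_x\frac{(\bar p_x-w_x-\beta)^2}{w_x+\beta}\Big]\lesssim M\beta.$$
Keeping only the term $x=m$ gives
$$\mathbb E\big[\mathbf 1\{m\text{ heavy}\}\,Q_R[|\bar p_m-w_m|]\big]\lesssim\sqrt{M\beta}.$$

For either choice of $F$, the function $p_m(s)-w_m$ has constant sign. Its absolute value is at least $w_m\min\{1,|g_m(s)-1|\}$. Let
$$\Xi=Q_R\Big[\frac1n\sum_i\min\{1,|P[F^0\mid s_i]-1|\}\Big]\in[0,1].$$
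Adding the bounds for $F^+$ and $F^-$ gives $\mathbb E[\mathbf 1\{m\text{ heavy}\}w_m\Xi]\lesssim\sqrt{M\beta}$. Since $\mathbb E[1/w_m]\le M$, Cauchy–Schwarz gives
$$\mathbb E\,\Xi\le M\kappa+O\big((M^3\beta)^{1/4}\big).$$

Finally, $P[f\mid s]-R[f\mid s]=\gamma(s)P[F^0\mid s]-1$. Treating $\gamma(s)\ge2$ and $\gamma(s)<2$ separately shows that
$$\mathrm{gap}(s)\le2\min\{1,|P[F^0\mid s]-1|\}+\gamma(s)-1.$$
The lemma follows from (8). ∎

### C.3 Proofs of Theorem 7 and Corollary 8

Fix a prior. Run Algorithm 1 with $C=2\ell dA/\varepsilon$ and $\beta=c_0(\varepsilon/\ell)^4/M^3$, where $c_0$ is a small absolute constant.

**Quiet windows.** Both $P$ and $R$ have the law of the true task. So the expected reward of block $i$ is $\mathbb E\,Q_R\big[R[\text{reward}\mid s_i]\big]$. Its expected benchmark is
$$\mathbb E\,Q_P[V^P_\ell(s_i)]\le\mathbb E\,Q_R[V^P_\ell(s_i)]+\ell\,\mathbb Ez.$$
By (7) and Lemmas 5 and 6, the average regret per block is at most
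$$9\ell\beta^2+\varepsilon\ell/2+O\big(\ell^2(M^3\beta)^{1/4}\big)\le\varepsilon\ell.$$

**Windows with $\mathbb Eu>\beta^2/C^2$.** By (3), each gives at least $\beta^4/(8C^4)$ nats about $\theta$. Their expected total number is at most $8C^4\beta^{-4}M\ln|\mathcal P|$.

**Windows with $\mathbb Ev_\theta>\beta^2$.** Consider the potential $\Phi=\sum_{x=1}^M\ln(w^\theta_x+\kappa)$ at the true library. Given $\theta$, a window has law $Q_\theta$, and it replaces $w_x$ by $w_xQ_x(\tau)/Q_\theta(\tau)$. With $\alpha=w_x/(w_x+\kappa)$, the $x$-th term of $\Phi$ decreases in expectation by
$$\mathrm{KL}\big(Q_\theta\,\|\,\alpha Q_x+(1-\alpha)Q_\theta\big)\ge\tfrac12\alpha^2\|Q_x-Q_\theta\|^2.$$
Heavy indices have $\alpha\ge1/2$, so $\Phi$ decreases by at least $v_\theta^2/8$ in expectation. The range of $\Phi$ has length at most $M\ln(2/\kappa)$. Each episode therefore has at most $8M\beta^{-4}\ln(2/\kappa)$ such windows in expectation.

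Any window, and the remainder of any episode, costs at most $n\ell$. Hence
$$\mathbb E[\mathrm{Regret}_\ell]\le\Big(\varepsilon H+n\ell\big(1+8M\beta^{-4}\ln\tfrac2\kappa\big)\Big)\mathbb E[K']+8n\ell C^4\beta^{-4}M\ln|\mathcal P|.$$
Theorem 7 follows from Lemma 3, applied to $\mathrm{Regret}_\ell$ minus the term proportional to $K'$.

For Corollary 8, (2) gives $\mathrm{Regret}(K)\le\mathrm{Regret}_\ell+K(DH/\ell+\ell+D)$. Apply Theorem 7 with $\ell=\lceil2D/\varepsilon\rceil$ and accuracy $\varepsilon/2$. ∎

## D Proofs for Communicating MDPs

### D.1 Proof of Lemma 9

Give reward 1 for playing $e$ and 0 otherwise. Let $\ell=2D+1$. By Markov's inequality, $V^P_\ell(s)\ge1/2$ for all $P\in\mathcal P$ and all $s$.

Use the learner of Theorem 7 with $d=S$ and $\varepsilon=1/(16\ell)$, treating each call as an episode of $N$ blocks. Everything outside its calls is part of a randomized adversary. Its block regret is at most $(N/16+a_1)\mathbb E[K']+a_2$, where $a_1$ and $a_2$ are the per-episode and burn-in terms of that theorem. They do not depend on $N$, so we may take $N=\lceil16(a_1+\ell)\rceil$.

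Given the task and the past, each block has nonnegative expected regret. So the bound still holds if we count only the blocks of a call up to and including the first one that plays $e$. Those blocks have total regret at least $-\ell$. If the call fails, their total regret is at least $N/2$. Thus
$$\tfrac N2\,\mathbb E[\#\text{failed calls}]\le(N/16+a_1+\ell)\mathbb E[K']+a_2,$$
and the expected number of failed calls is at most $\mathbb E[K']/2+a_2$.

Chain $J=\lceil\log_2(1/\delta)\rceil$ copies of this learner, calling each only when the previous one has just failed. By induction, the last copy fails at most $2^{-J}K+2a_2$ times in expectation. Take $H_0=JN\ell$ and $B_0=2a_2$. ∎

### D.2 Proof of Lemma 10

Condition on $\mathcal F_k$, and let $\Sigma_\theta=\sum_xw^\theta_x\theta_x\theta_x^\top$.

Let $Y$ be the state that follows the first play of $e$ in the first call. If that call fails, draw $Y$ from $P^k(\cdot\mid e)$, for the analysis only. Define $Y'$ in the same way for $e'$ and the second call. By the strong Markov property, the law of $((e,Y),(e',Y'))$ given $\theta$ is the matrix $\Sigma_\theta/(SA)^2$.

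The learner observes this tuple unless a call fails. Let $\theta'$ be an independent posterior draw. Applying (3) to the observed tuple and averaging over $\mathcal F_k$ gives
$$\mathbb E\|\Sigma_\theta-\Sigma_{\theta'}\|\le(SA)^2\big(\sqrt{8I_k}+4\eta_k\big),$$
in the entrywise $\ell_1$ norm.

Let $\Pi$ project onto the orthogonal complement of the span of $\theta'$. Its entries lie in $[-1,1]$, and $\Pi\Sigma_{\theta'}=0$. Hence
$$\sum_xw^\theta_x\|\Pi\theta_x\|_2^2=\mathrm{tr}\big(\Pi(\Sigma_\theta-\Sigma_{\theta'})\big)\le\|\Sigma_\theta-\Sigma_{\theta'}\|.$$
Let $U_k$ be the span of a library $\theta'$ that minimizes the posterior mean of the left side. ∎

### D.3 Proof of Lemma 11

Condition on $\mathcal F_k$ and write $P=P^k=\theta_m$. Let $\mathcal L(P')$ be the product of the probabilities that $P'$ gives to the transitions of the episode before step $t$. Let $\mathcal L_\theta=\sum_xw_x^\theta\mathcal L(\theta_x)$, and let $\bar{\mathcal L}$ be its mean over $\theta$ given $\mathcal F_k$. Let $\Lambda(P')$ be the sum in (6) with $P'$ in place of $\tilde P$.

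For fixed $P'$, the variable $e^{\Lambda(P')}\sqrt{\mathcal L(P')/\mathcal L(P)}$ has mean at most 1, because $\sum\sqrt{pp'}=1-\mathsf H^2\le e^{-\mathsf H^2}$. The posterior at step $t$ has density $\mathcal L/\bar{\mathcal L}$ with respect to the posterior at the start of the episode. Therefore
$$\mathbb E\Bigg[e^{\Lambda(\tilde P)}\frac{\bar{\mathcal L}}{\sqrt{\mathcal L(P)\mathcal L(\tilde P)}}\Bigg]\le1.\tag{16}$$

Next, $\mathcal L(P)/\bar{\mathcal L}\le y/w_m$, where $y=\mathcal L_\theta/\bar{\mathcal L}$. We have $w_m\ge\delta/M$ with probability at least $1-\delta$.

The information about $\theta$ gained before step $t$ is the mean of $y\ln y-y+1$ under the product of the marginal laws. This function is nonnegative, and it is at least $y/6$ for $y\ge2$. After averaging over $\mathcal F_k$, we get $\Pr(y>2)\le6I_k$.

So $\mathcal L(P)/\bar{\mathcal L}\le2M/\delta$ with probability at least $1-\delta-6I_k$. The same holds for $\tilde P$, which has the same joint law with the history. Markov's inequality in (16) now gives $e^{\Lambda(\tilde P)}\le2M/\delta^2\le e^L$ with the stated probability. ∎

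### D.4 Proof of Lemma 12

**The good event.** For the analysis, draw $H^2$ posterior samples at every step, and use them only when a trial starts. Write $P=P^k$ and $\zeta=1/(4H^2S)$. We require four properties.

1. At each step, some sample has gain at least $\rho_P$. By exchangeability and a union bound, this fails with probability at most $1/H$.
2. All $H^3$ samples satisfy (6). Lemma 11 bounds the failure probability.
3. $P$ and all samples are within $\zeta$ of $U_k$. Given $\mathcal F_k$ they all have the same law, so Markov's inequality applies.
4. The two martingale bounds used below hold in every trial. This fails with probability at most $2H\delta$.

The failure probabilities add up to the bound in the lemma.

Property 4 uses Freedman's inequality in the following form. If martingale differences satisfy $|\xi_t|\le1/\alpha$, then with probability at least $1-\delta$, every partial sum satisfies $\sum\xi_t\le\alpha\sum\mathrm{Var}_t(\xi_t)+L/\alpha$.

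**One trial.** Let trial $i$ use the kernel $P_i$, with gain $\rho_i$ and bias $h=h_i$. Summing over the steps of this trial, define
$$y_t=(P_i-P)h(e_t),\qquad X_i=\sum_t|y_t|,\qquad\sigma_t^2=\mathrm{Var}_{P(\cdot\mid e_t)}(h),\qquad W_i=\sum_t\sigma_t^2.$$
By (1),
$$Ph(e_t)-h(s_t)=\rho_i-r(e_t)-y_t.\tag{17}$$
Hence $|Ph(e_t)^2-h(s_t)^2|\le2D(1+|y_t|)$. Telescoping $h(s_t)^2$ gives
$$W_i\le D^2+2D(T+X_i)+\sum_t\big(P(h^2)(e_t)-h(s_{t+1})^2\big).$$
The summands are bounded by $D^2$ and have variance at most $4D^2\sigma_t^2$. With $\alpha=1/(8D^2)$, the sum is at most $W_i/2+8D^2L$. Since $T\ge DL$,
$$W_i\le4DX_i+22DT.\tag{18}$$

By (17), the deficit is at most $X_i+D+\sum_t(Ph(e_t)-h(s_{t+1}))$. Take $\alpha=\sqrt{L/(DT)}\le1/D$. Using (18) and $\Delta\ge DL$, the deficit is at most $5X_i+24\Delta$. So a refuted trial has $X_i\ge\Delta$.

**Counting refuted trials.** Number the refuted trials $1,\dots,N$, and put $z_j=P_j-P$. Define linear functionals
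$$\phi_i(z)=\frac1{X_i}\sum_{t\in\text{trial }i}\mathrm{sign}(y_t)\,zh_i(e_t).$$
Then $\phi_i(z_i)=1$ and $\|\phi_i\|_2\le H\sqrt S$.

For distributions $p,p'$ we have $p'-p=2\sqrt p(\sqrt{p'}-\sqrt p)+(\sqrt{p'}-\sqrt p)^2$. Pairing this with $h$ centered under $p$ gives
$$|\langle p'-p,h\rangle|\le\sqrt{8\,\mathrm{Var}_p(h)\,\mathsf H^2(p,p')}+2D\,\mathsf H^2(p,p').$$
Let $\Lambda_{ij}$ be the sum of the squared Hellinger distances between $P$ and $P_j$ over trial $i$. By (6), $\sum_{i<j}\Lambda_{ij}\le L$. Cauchy–Schwarz, (18) and $X_i\ge\Delta\ge DL$ then give
$$\sum_{i<j}\phi_i(z_j)^2\le\sum_{i<j}\frac{16W_i+8D^2L}{X_i^2}\Lambda_{ij}\le\frac{424}L\sum_{i<j}\Lambda_{ij}\le424.$$

Let $\hat z_j$ and $\hat\phi_i$ be the orthogonal projections onto $U_k$. Since $\|z_j-\hat z_j\|_2\le2\zeta$, replacing $z_j$ by $\hat z_j$ changes each $\phi_i$ by at most $1/(2H)$. On $U_k$, define
$$\Gamma_j=\frac{\mathrm{Id}}{2SA}+\sum_{i<j}\hat\phi_i\hat\phi_i^\top.$$
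As $\|\hat z_j\|_2^2\le2SA$, we have $\hat z_j^\top\Gamma_j\hat z_j\le850$. Also $\langle\hat\phi_j,\hat z_j\rangle\ge1/2$. By Cauchy–Schwarz, $\hat\phi_j^\top\Gamma_j^{-1}\hat\phi_j\ge1/3400$. Since $N\le H$,
$$\Big(1+\frac1{3400}\Big)^N\le\frac{\det\Gamma_{N+1}}{\det\Gamma_1}\le(1+2S^2AH^3)^M.$$
Hence $N\lesssim M\iota$. ∎

### D.5 Proof of Theorem 13

If $H\le2H_0$, the bound is trivial. Otherwise fix a prior and run Algorithm 2.

On the event of Lemma 12, there are at most $O(M\iota)+H/T+1=O(M\iota)$ trials. Each is optimistic and has deficit at most $30\Delta+1$. Since $L\lesssim\iota$, we have $\Delta\lesssim D\iota+\sqrt{DH/M}$. By (2), the regret of the episode is at most
$$D+2H_0+O(M\iota\Delta)\lesssim\iota\sqrt{DMH}+MD\iota^2+H_0.$$

Outside that event the regret of the episode is at most $H$. By Lemmas 10 and 12, (5) and $\sqrt{8I_k}\le\delta+2I_k/\delta$, these episodes contribute at most
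$$K+O\Big(H^8S^5A^3\big(\delta K+\mathcal E/\delta+B_0\big)\Big)\le O(K)+\mathrm{poly}(M,S,A,D,H)\ln(2K)$$
in expectation. Lemma 3 completes the proof. ∎

### D.6 Proof of Theorem 15

Assume $\lambda^{-2}\le H$, since otherwise the bound is trivial. Rounded libraries are then $\lambda/2$-separable. Fix a prior on adversaries with such libraries. We choose $\delta$ at the end.

**Algorithm.** Run the sampling phase. Consider the functionals $z\mapsto\langle z(\cdot\mid e),\sigma\rangle$ with $\sigma\in\{-1,1\}^S$, and take a barycentric spanner of their restrictions to $U_k$. It has at most $M$ members.

Estimate the value of each member at $P^k$ from
$$N=\lceil128M^2\lambda^{-2}\ln(2M/\delta)\rceil$$
transitions. Each of the at most $MN$ requests uses its own copies of the samplers. Then draw one kernel from the posterior and follow its optimal policy for the remaining steps.

The samplers use at most $(MN+2)H_0$ steps. We may assume that this is less than $H$, since otherwise the bound is again trivial. The probabilities $\eta_k$ of a failed call now satisfy $\sum_k\eta_k\le HSA(\delta K+B_0)$.

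**The task is identified given the library.** Let $\zeta=\lambda/(32M\sqrt S)$. Let $z$ be the difference of two distinct library members that are both within $\zeta$ of $U_k$.

Projecting $z$ onto $U_k$ changes each functional by at most $\lambda/(16M)$. Some functional is at least $\lambda/2$ at $z$. Hence some member of the spanner has absolute value at least $\lambda/(4M)$ at $z$.

By Hoeffding's inequality, all estimates have error below $\lambda/(8M)$, except with probability $\delta+\eta_k$. So an observer who knows $\theta$ can identify $P^k$ with error probability
$$\epsilon_k\le\delta+\eta_k+\mathbb E\,\mathrm{dist}(P^k,U_k)^2/\zeta^2.$$
By Fano's inequality, the entropy of $P^k$ given $\theta$ and the history is at most $(2+\ln M)\sqrt{\epsilon_k}$. The rest of the episode therefore carries at most $I_k+(2+\ln M)\sqrt{\epsilon_k}$ nats about $P^k$.

**Regret.** Treat the rest of the episode as one block. Apply Lemma 5 with $C=H^2SA$, and use $\mathrm{gap}(s)\le C\|Q_P-Q_R\|$. By (3), the expected regret of this block is at most
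$$1+2H^4SA\sqrt{8\big(I_k+(2+\ln M)\sqrt{\epsilon_k}\big)}.$$
It is also at most $H$. By Lemma 10, there is thus a $B=\mathrm{poly}(M,S,A,H)$, independent of $\delta$, such that it is at most
$$1+B(\delta+\eta_k+I_k)^{1/8}\le2+B^8(\delta+\eta_k+I_k).$$

By (2), the regret of the episode exceeds the regret of this block by at most $(MN+2)H_0+2D$. Take $\delta=1/(2B^8HSA)$, so that $\ln(1/\delta)\lesssim\iota$. Summing over $k$ and applying Lemma 3 proves the theorem. ∎
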